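# Selecting Good Normal Populations When the Regression Prior May Be Wrong: An Empirical Bayes Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection, under a linear loss, of those among $k$ normal populations with a common unknown variance whose means exceed a control. Gupta and Liang obtained a regret risk of order $k^{-1}$ when the means follow a normal linear regression prior. Here the means have arbitrary independent priors, and regret is measured against the best member of a given family of threshold rules. For the fast rates we assume only that the posterior mean squared distance of each mean from the control is bounded below. We construct a rule with regret $O(k^{-1}(\ln k)^{3/2}(\ln\ln k)^3)$ against a fixed number of rules. Its regret is $O(k^{-1}(\ln k)^{5/2}(\ln\ln k)^3)$ against a family of fixed pseudo-dimension, in particular against all linear regression thresholds for any design. Both orders are minimax in the worst case over such families. The rule averages significance levels and so leaves the family. This cannot be avoided: there are two normal priors with nonlinear means such that every rule fitting a single linear threshold has regret at least of order $k^{-1/2}$ under one of them.

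**AMS 2020 Subject Classification:** Primary 62F07; Secondary 62C12, 62C20, 62C25.

**Key words and phrases:** Aggregation, asymptotic optimality, compound decision, empirical Bayes, good population, misspecified regression model, rate of convergence.

## 1. Introduction

Let $\pi_i=N(\theta_i,\sigma^2)$, $i=1,\dots,k$, be independent populations, with all means and the variance unknown. Call $\pi_i$ good if $\theta_i\ge\theta_0$, where $\theta_0$ is a known control. The problem of selecting the good populations goes back to Paulson (1952) and Gupta and Sobel (1958). Gupta and Liang (1994) brought in covariates $x_i\in\mathbb R^p$ through the prior $N(x_i'\beta,\tau^2)$. Under conditions on the design, they showed that an empirical Bayes rule has regret $O(k^{-1})$. Coey and Hung (2022) obtained this order for selecting a fixed proportion under a correct parametric prior. For a common nonparametric prior without covariates, Liang (2000) obtained the rate $k^{-1}(\ln k)^{3/2}$; see also Pensky (2003) and Liang (2004).

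These results require a correct model for the means, whereas a regression prior is usually an approximation. The closest work without such a model is that of Chen, Lei, Sudijono, Sun and Xie (2025), who treat known, possibly unequal, variances. They minimize an almost unbiased risk estimate over a family of rules. Their regret against the best member is of order $k^{-1/2}$ up to logarithms, which is minimax when the means are unrestricted. Their faster rates need additional regularity assumptions. We ask whether the order $k^{-1}$ of Gupta and Liang depends on the prior model being true. Apart from logarithms, which we determine, it does not. It is enough that the means do not concentrate at the control.

A sample $Y_{i1},\dots,Y_{im}$, $m\ge2$, with mean $\bar Y_i$ is taken from $\pi_i$. Put $s=\sigma/\sqrt m$. Write $a_i=1$ if $\pi_i$ is selected and $a_i=0$ otherwise. The loss is

$$L(\theta,a)=\frac1k\sum_{i=1}^k\{a_i(\theta_0-\theta_i)^++(1-a_i)(\theta_i-\theta_0)^+\}.\tag{1.1}$$

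The $\theta_i$ are values of independent variables $\Theta_i$ with unknown distributions $G_i$. No relation among the $G_i$ is assumed. They may be point masses, which gives the compound problem with fixed means. Let $R(d)$ be the Bayes risk of a possibly randomized rule $d$.

A vector $t\in[-\infty,\infty]^k$ defines the *threshold rule* that selects $\pi_i$ when $\bar Y_i\ge t_i$. For a given family $\mathcal F$ of such vectors, the regret risk is

$$D(d)=R(d)-\inf_{t\in\mathcal F}R(t).\tag{1.2}$$

Under the prior of Gupta and Liang, the Bayes rule has $t_i=\theta_0+(s^2/\tau^2)(\theta_0-x_i'\beta)$. If $x_i$ includes a constant coordinate, all these Bayes rules lie in the *regression family*

$$\mathcal F_x=\{(x_1'\gamma,\dots,x_k'\gamma):\gamma\in\mathbb R^p\}.$$

Thus, for $\mathcal F=\mathcal F_x$, (1.2) is their regret when their model holds.

Concentration at the control is measured by

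$$q(\kappa)=\frac1k\sum_{i=1}^kP\big\{E[(\Theta_i-\theta_0)^2\mid\bar Y_i]<\kappa s^2\big\},\qquad0<\kappa\le1.\tag{1.3}$$

There are two standard cases in which $q(\kappa)=0$.

* **Normal random effects.** Let $\Theta_i=\mu_i+\tau Z_i$ with $Z_i$ standard normal. The $\mu_i$ are arbitrary constants, or arbitrary variables independent of $Z_i$. Conditioning on $\mu_i$ shows that the posterior variance is at least $\kappa s^2$, with $\kappa=\tau^2/(s^2+\tau^2)$.
* **An indifference zone.** If $|\Theta_i-\theta_0|\ge\delta s$ for all $i$, where $0<\delta\le1$, take $\kappa=\delta^2$.

For $x\ge3$ put
$$\Lambda(x)=(\ln x)^{3/2}(1+\ln\ln x)^3 .$$
Sections 3 and 4 show that the minimax regret over priors with $q(\kappa)=0$ has exact order

$$\frac{s\ln M}{\kappa k}\,\Lambda\Big(\frac k{\ln M}\Big)\qquad\text{and}\qquad\frac{s\,p\ln(k/p)}{\kappa k}\,\Lambda\Big(\frac kp\Big)\tag{1.4}$$

in the worst case over families of $M$ rules and over families of pseudo-dimension $p$, respectively. This holds up to absolute constants when $x=k/\ln M$ or $x=k/p$ is large and $\exp\{-(\ln x)^{1/3}\}\le\kappa\le1$. The upper bounds hold for all $\kappa\in(0,1]$, and the rule does not use $\kappa$. The second upper bound applies to $\mathcal F_x$ for every design. For the regression family itself, our lower bound is smaller by one factor of $\ln(k/p)$.

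The reason for the fast rate is that the risk of a threshold rule is a convex function of its significance level, whichever side of the control $\theta_i$ lies on. If two rules have nearly equal risk but different thresholds, we need not decide between them, because averaging their levels beats both.

Several ingredients have precedents. The qualitative convexity underlies the complete class theorem of Karlin and Rubin (1956), the monotone tests of van Houwelingen (1976), and weighted testing (Roeder and Wasserman, 2009). Our risk estimate has the Stein form used by Liang (2000) and Chen et al. (2025), with a different kernel. The two-stage search is adapted from the star algorithm of Audibert (2008); for midpoint versions see Mendelson (2019) and Kanade, Rebeschini and Vaškevičius (2022). The advantage of leaving a nonconvex family is known for squared loss (Lee, Bartlett and Williamson, 1998) and for classification with a reject option (Bousquet and Zhivotovskiy, 2021). In the present problem the decisions are binary and the losses are never observed. The main work is to show that the gain from averaging pays for the error of the risk estimate uniformly over priors and thresholds, and to find the exact price.

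Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\phi_r(u)=\phi(u/r)/r$. Multiplicative constants $C,c,c_1,\dots$ are positive and absolute.

## 2. Empirical Bayes Selection Rule

We measure the size of $\mathcal F$ by a number $H$.

**Condition C.** We have $1\le H\le k/3$. For every bounded closed interval $I$ there is a set of at most $e^H$ vectors such that each $t\in\mathcal F$, truncated coordinatewise to $I$, is within $(H/k)^2|I|$ of one of them in the maximum norm.

A family of $M$ rules satisfies Condition C with $H=\max(1,\ln M)$, provided that $H\le k/3$.

The *pseudo-dimension* of $\mathcal F$ is the Vapnik–Chervonenkis dimension of the sets $\{(i,u):t_i\ge u\}$, $t\in\mathcal F$. For $\mathcal F_x$ it is at most $p$ (Wenocur and Dudley, 1981). If the pseudo-dimension is at most $p$ and $k\ge50p$, then Condition C holds with

$$H=4p\ln(k/p).\tag{2.1}$$

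To see this, round down to an equally spaced grid of $\lceil(k/H)^2\rceil\le(k/p)^2$ points of $I$. By Sauer (1972), a class of dimension at most $p$ has at most $(eN/p)^p$ traces on $N\ge p$ points. Hence there are at most $\{e(k/p)^3\}^p\le e^H$ rounded vectors.

Now put

$$\varepsilon=H/k,\qquad T=3\sqrt{\ln(1/\varepsilon)},\qquad\omega=6T\ln T,$$

so that $\omega^3\le C\Lambda(k/H)$. Let

$$W=\sum_{i,j}(Y_{ij}-\bar Y_i)^2,\qquad\hat s^2=\frac W{mk(m-1)},\qquad X_i=\frac{\bar Y_i-\theta_0}{\hat s}.$$

Let $\hat s_+$ be the least integer power of 2 that is at least $\hat s$. Take the set given by Condition C for $I=[\theta_0-T\hat s_+,\theta_0+T\hat s_+]$. Standardize its coordinates by $t_i\mapsto(t_i-\theta_0)/\hat s$ and truncate them to $[-T,T]$. Call the result $\mathcal A$. Then $|\mathcal A|\le e^H$, and every standardized and truncated member of $\mathcal F$ is within $4T\varepsilon^2$ of $\mathcal A$.

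Let $\chi$ be the characteristic function of a variable $\xi$ with density proportional to $\exp(-\cosh\xi)$. Define

$$K(v)=\frac{\sin(2\omega v)}{\pi v}\,\chi(3Tv),\qquad z(x,u)=xK(x-u)-K'(x-u).\tag{2.2}$$

Draw fair labels $\nu_1,\dots,\nu_k\in\{0,1\}$, independently of each other and of everything else. Up to an additive constant, the standardized risk of $a\in[-T,T]^k$ is estimated by

$$\hat S(a)=\frac2k\sum_{i=1}^k\nu_i\int_0^{a_i}z(X_i,u)\,du.\tag{2.3}$$

Averaging significance levels is the operation

$$(a\oplus b)_i=\Phi^{-1}\Big(\frac{\Phi(a_i)+\Phi(b_i)}2\Big).\tag{2.4}$$

The empirical Bayes rule $d^*$ is as follows, with ties broken in a fixed order.

1. Let $\hat a$ minimize $\hat S$ over $\mathcal A$.
2. Let $\hat b$ minimize $\hat S$ over $\{\hat a\oplus a:a\in\mathcal A\}$.
3. Put $\hat c=\hat a\oplus\hat b$. For each $i$ with $\nu_i=0$, select $\pi_i$ if and only if $X_i\ge\hat c_i$.
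4. Repeat with each $\nu_i$ replaced by $1-\nu_i$ to decide the other populations.

The rule evaluates a risk estimate at most $4e^H$ times. For the regression family this number is polynomial in $k$ for fixed $p$, but exponential in $p$.

## 3. Asymptotic Optimality

The statistic $W$ is independent of all the pairs $(\Theta_i,\bar Y_i)$. We condition on $W$ and put

$$r=s/\hat s,\qquad\rho=r^2-1,\qquad\vartheta_i=(\Theta_i-\theta_0)/\hat s.$$

Given $\vartheta_i$, the variable $X_i$ is $N(\vartheta_i,r^2)$. Suppose first that $1/2\le r\le2$. The standardized risk of the threshold $u$ for population $i$ is

$$\ell_i(u)=E[\vartheta_i^+I(X_i<u)+\vartheta_i^-I(X_i\ge u)],\qquad\text{with}\quad\ell_i'(u)=E[\vartheta_i\phi_r(u-\vartheta_i)].\tag{3.1}$$

Write

$$S(a)=\frac1k\sum_i\ell_i(a_i),\qquad S^\circ(a)=\frac2k\sum_i(1-\nu_i)\ell_i(a_i).$$

Given the labels, $\hat c$ is independent of the pairs $(\vartheta_i,X_i)$ with $\nu_i=0$. By the symmetry of the two halves, the conditional risk of $d^*$ is $\hat s\,E[S^\circ(\hat c)\mid W]$. Let $a^*$ minimize $S$ over $\mathcal A$. By Lemma A.1,

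$$S(a^*)\le\hat s^{-1}\inf_{t\in\mathcal F}R(t)+C\varepsilon.\tag{3.2}$$

We next define a quantity that controls both the gain from averaging and the estimation error. Let $f_i$ be the density of $X_i$, and let

$$\tilde f_i(u)=E\max\{\phi_r(u-\vartheta_i),\phi_r(T)\}.$$

The logarithm of $\max\{\phi_r(\cdot),\phi_r(T)\}$ has Lipschitz constant $T/r^2\le4T$. Also $\phi_r(T)\le e^{-T^2/8}\le\varepsilon$. Hence

$$f_i\le\tilde f_i\le f_i+\varepsilon,\qquad\tilde f_i(u+v)\le e^{4T|v|}\tilde f_i(u).\tag{3.3}$$

For $a,b\in[-T,T]^k$ put

$$V_i(a,b)=\min\{|b_i-a_i|,T^{-1}\}\,\Big|\int_{a_i}^{b_i}\tilde f_i(u)\,du\Big|,\qquad V=\frac1k\sum_iV_i.$$

Since $(a\oplus b)_i$ lies between $a_i$ and $b_i$,

$$V(a,a\oplus b)\le V(a,b).\tag{3.4}$$

Let $\mathcal P$ consist of the pairs $(a,b)$, $(a,a\oplus b)$ and $(a,a\oplus(a\oplus b))$ with $a,b\in\mathcal A$. Fix $\kappa\in(0,1]$ and put $\lambda=c_1\kappa/5$, where $c_1$ is the constant of Lemma A.2. Lemmas A.2 and A.5 provide a variable $U\ge0$ with $E[U\mid W]\le CH$ such that, with

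$$\Gamma=C\Big\{\frac{\omega^3}\kappa\Big(\varepsilon+\rho^2+\frac Uk\Big)+\kappa q(\kappa)\Big\},$$

the following two inequalities hold. For all $a,b\in[-T,T]^k$,

$$S(a\oplus b)\le\tfrac12S(a)+\tfrac12S(b)-5\lambda V(a,b)+\Gamma.\tag{3.5}$$

For all $(a,b)\in\mathcal P$ and for both $\tilde S=\hat S$ and $\tilde S=S^\circ$,

$$|\tilde S(b)-\tilde S(a)-S(b)+S(a)|\le\lambda V(a,b)+\Gamma.\tag{3.6}$$

Put $V_{(1)}=V(\hat a,a^*)$ and $V_{(2)}=V(\hat a,\hat b)$. Since $\hat S(\hat a)\le\hat S(a^*)$, (3.6) gives

$$S(\hat a)\le S(a^*)+\lambda V_{(1)}+\Gamma.\tag{3.7}$$

By (3.5) and (3.7),

$$S(\hat a\oplus a^*)\le S(a^*)-\tfrac92\lambda V_{(1)}+\tfrac32\Gamma.$$

Next, $\hat S(\hat b)\le\hat S(\hat a\oplus a^*)$. Apply (3.6) to the pairs $(\hat a,\hat b)$ and $(\hat a,\hat a\oplus a^*)$, and use (3.4). This yields

$$S(\hat b)\le S(a^*)-\tfrac72\lambda V_{(1)}+\lambda V_{(2)}+\tfrac72\Gamma.\tag{3.8}$$

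A second use of (3.5), together with (3.7) and (3.8), gives

$$S(\hat c)\le S(a^*)-\tfrac54\lambda V_{(1)}-\tfrac92\lambda V_{(2)}+\tfrac{13}4\Gamma.$$

Finally, apply (3.6) with $\tilde S=S^\circ$ to $(\hat a,\hat c)$ and $(\hat a,a^*)$. By (3.4),

$$S^\circ(\hat c)-S^\circ(a^*)\le S(\hat c)-S(a^*)+\lambda V_{(1)}+\lambda V_{(2)}+2\Gamma\le6\Gamma.$$

Since $E[S^\circ(a^*)\mid W]=S(a^*)$, it follows from (3.2) that the conditional risk of $d^*$ is at most

$$\inf_{t\in\mathcal F}R(t)+Cs\{\omega^3(\varepsilon+\rho^2)/\kappa+\kappa q(\kappa)\}.\tag{3.9}$$

It remains to average over $W$. Put $y=\hat s^2/s^2$. Then $E(y-1)^2=2/\{k(m-1)\}\le2\varepsilon$. When $1/2\le r\le2$, we have $\rho^2\le16(y-1)^2$.

For other values of $r$, the threshold applied to $\bar Y_i$ is still conditionally independent of $(\Theta_i,\bar Y_i)$, and it lies within $T\hat s$ of $\theta_0$. The conditional risk is therefore at most

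$$\sup_{x\ge0}x\,\Phi\big((T\hat s-x)/s\big)\le T\hat s+s\le CsT(y-1)^2,$$

where we used $y\notin[1/4,4]$. This event contributes at most $CsT\varepsilon$. We have proved the following.

**Theorem 3.1.** *Let $\mathcal F$ satisfy Condition C. For all $m\ge2$, all $\sigma>0$ and all priors $G_1,\dots,G_k$,*

$$D(d^*)\le Cs\inf_{0<\kappa\le1}\Big\{\frac H{\kappa k}\,\Lambda\Big(\frac kH\Big)+\kappa\,q(\kappa)\Big\}.$$

**Corollary 3.1.** *Suppose that $q(\kappa)=0$. If $\mathcal F$ has $M\ge2$ members and $k\ge3\max(1,\ln M)$, then $D(d^*)$ is at most $C$ times the first quantity in (1.4). If $\mathcal F$ has pseudo-dimension at most $p$ and $k\ge50p$, it is at most $C$ times the second.*

*In particular, let $G_i=N(\mu_i,\tau^2)$ with $\tau>0$ and arbitrary $\mu_1,\dots,\mu_k$. Then, for $\mathcal F=\mathcal F_x$ with any design and $k\ge50p$,*

$$D(d^*)\le Cs\Big(1+\frac{s^2}{\tau^2}\Big)\frac pk\Big(\ln\frac kp\Big)^{5/2}\Big(\ln\ln\frac kp\Big)^3.$$

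The theorem also covers means that approach the control. Taking $\kappa=(H/k)^{2/(\alpha+4)}$ gives the next result.

**Corollary 3.2.** *Let Condition C hold. Suppose that the means are fixed and that, for some $\alpha\ge0$,*

$$\#\{i:|\theta_i-\theta_0|<\delta s\}\le k\delta^\alpha\qquad\text{for all }0<\delta\le1.\tag{3.10}$$

*Then $D(d^*)\le Cs\,(H/k)^{(\alpha+2)/(\alpha+4)}\Lambda(k/H)$.*

The case $\alpha=0$ imposes no restriction and gives the known exponent $1/2$. The exponent tends to 1 as $\alpha\to\infty$, and the same rule serves for all $\alpha$.

## 4. Lower Bounds for the Regret Risk

In this section $\sigma$ is fixed and may be known to the statistician. After rescaling, $\theta_0=0$ and $s=1$. The within-sample residuals are then only a source of randomization, so it suffices to consider randomized rules based on $\bar Y_1,\dots,\bar Y_k$.

### 4.1. Arbitrary rules

Let $G$ be a finitely supported prior with mass on both sides of 0, and let $G^-$ be its reflection about 0. Let $f_+$ and $f_-$ be the corresponding marginal densities. Define

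$$\Psi(u)=\int\theta e^{\theta u-\theta^2/2}\,dG(\theta),$$

$$J(G)=\int\frac{(f_+-f_-)^2}{\min(f_+,f_-)},\qquad\Delta(G)=\int[\min\{\Psi(u),\Psi(-u)\}]^+\phi(u)\,du.$$

The sum of the two Kullback–Leibler divergences between $f_+$ and $f_-$ is at most $J(G)$.

Under $G$, a one-population rule $d(u)\in[0,1]$ has risk equal to a constant minus $\int d(u)\Psi(u)\phi(u)\,du$. Under $G^-$, the function $\Psi(u)$ is replaced by $-\Psi(-u)$. So the two Bayes thresholds are $t_G$ and $-t_G$, where $t_G$ is the zero of $\Psi$. Moreover, the two excess risks of any $d$ add up to at least $\Delta(G)$. If $\Psi(0)>0$ and $\Psi'\le b$ on $[-u_0,u_0]$, where $u_0\le1$, then

$$\Delta(G)\ge\phi(1)\,\Psi(0)\min\{u_0,\Psi(0)/(2b)\}.\tag{4.1}$$

We use a block construction of a kind familiar in regression; compare Rakhlin, Sridharan and Tsybakov (2017). Form $g$ blocks, each with $N\ge2$ cells of $n$ populations, where $gNn\le k$. Mark one cell in each block. Marked cells receive the prior $G$ and unmarked cells receive $G^-$. Any remaining populations receive the uniform prior on $\{-1,1\}$, whose Bayes threshold is 0.

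Let $\mathcal F_0$ be the family of Bayes rules for the $N^g$ markings. A pair $(i,u)$ can record only whether the cell of $i$ is marked. Two such pairs in one block cannot be shattered, so $\mathcal F_0$ has pseudo-dimension at most $g$.

Suppose that $nJ(G)\le\frac12\ln N$, and choose the marks independently and uniformly. Fix a population $i$ in a block. Let $P_1$ and $P_0$ be the laws of $(\bar Y_j)_{j\ne i}$ given that its cell is marked and unmarked, respectively. By convexity, $\mathrm{KL}(P_1,P_0)\le nJ(G)$. For any event $E$ with $P_1(E)\ge1/2$, data processing gives

$$\tfrac12\ln N\ge\tfrac12\ln\{1/P_0(E)\}-\ln2,$$

so that $P_0(E)\ge1/(4N)$. Consequently

$$\int\min\{dP_1,(N-1)\,dP_0\}=\inf_E\{P_1(E^c)+(N-1)P_0(E)\}\ge\tfrac18.$$

Given $(\bar Y_j)_{j\ne i}$, the decision on $\pi_i$ is a one-population rule. Its excess risk, averaged over the marks, is therefore at least $\Delta(G)/(8N)$. Summing over $i$, we find that for every $d$ some marking has

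$$D(d)\ge\frac{g\,n\,\Delta(G)}{8k}\qquad\text{against }\mathcal F_0.\tag{4.2}$$

An expected minimum is at most the minimum of the expectations. Hence (4.2) also holds at some fixed vector of means in the support of that prior.

Take $G$ from Lemma A.6 with $\eta=(\ln N)/(2n)$. Then (4.2) becomes

$$D(d)\ge c\,\frac{g\ln N}{\kappa k}\,\Lambda(1/\eta).$$

We make three choices.

* (a) $N=2$, $g=\lfloor\log_2M\rfloor$ and $n=\lfloor k/(2g)\rfloor$.
* (b) $g=p$ and $N=n=\lfloor\sqrt{k/p}\rfloor$.
* (c) $N=2$, $g=p-1$ and $n=\lfloor k/(2g)\rfloor$. Use an intercept and one covariate for each block, equal to $1$ and $-1$ on its two cells and to 0 elsewhere. Then $\mathcal F_0\subset\mathcal F_x$.

In each case $\ln(1/\eta)$ is of order $\ln x$, with $x$ as below. The hypotheses of Lemma A.6 thus hold for large $x$ in the stated range of $\kappa$, and we obtain the following.

**Theorem 4.1.** *Put $x=k/\ln M$ in (a) and $x=k/p$ in (b) and (c). Suppose that $x$ exceeds an absolute constant and that $\exp\{-(\ln x)^{1/3}\}\le\kappa\le1$. In each case there is a family such that every rule $d$ satisfies the stated bound at some fixed means with $|\theta_i-\theta_0|\ge\sqrt\kappa\,s$ for all $i$.*

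*(a) For a family with at most $M$ members, $M\ge2$:* $\;D(d)\ge cs\,\Lambda(x)/(\kappa x)$.

*(b) For a family of pseudo-dimension at most $p$:* $\;D(d)\ge cs\,(\ln x)\Lambda(x)/(\kappa x)$.

*(c) For a regression family with $p\ge2$ covariates:* $\;D(d)\ge cs\,\Lambda(x)/(\kappa x)$.

Parts (a) and (b), with Corollary 3.1, prove the claim (1.4). The priors used in (4.2) satisfy $q(\kappa)=0$ and have their Bayes rules in the family. The orders in (1.4) are therefore the same whether or not the family is known to contain the Bayes rule.

We turn to (3.10). Put $x=k/\ln M$ and $\delta=x^{-1/(\alpha+4)}$. Take $N=2$, $g=\lfloor\log_2M\rfloor$ and $n=\lfloor k\delta^\alpha/(2g)\rfloor$. For large $x$, $n$ is of order $\delta^{-4}$. Let $G$ put mass $\frac12\pm c_2\delta$ at $\pm\delta$, where $c_2\le1/4$. Every vector of means in the construction then satisfies (3.10), and

$$J(G)\le16c_2^2\delta^2\int\{\phi(y-\delta)+\phi(y+\delta)\}\tanh^2(\delta y)\,dy\le Cc_2^2\delta^4.$$

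Thus $nJ(G)\le\frac12\ln2$ if $c_2$ is small. Also $\Psi(0)=2c_2\delta^2e^{-\delta^2/2}$, and $\Psi'\le e\delta^2$ on $[-1,1]$. By (4.1), $\Delta(G)\ge c\delta^2$. Now (4.2) gives $D(d)\ge c\delta^{\alpha+2}$, so the exponent in Corollary 3.2 is optimal.

**Theorem 4.2.** *Let $\alpha\ge0$ and $M\ge2$, and let $k/\ln M$ exceed a constant depending on $\alpha$. There is a family of at most $M$ rules such that every $d$ has*

$$D(d)\ge cs\,(k^{-1}\ln M)^{(\alpha+2)/(\alpha+4)}$$

*at some fixed means satisfying (3.10).*

### 4.2. Rules that fit one regression threshold

**Definition 4.1.** A rule is *proper* if it selects $\pi_i$ exactly when $\bar Y_i\ge x_i'\hat\gamma$, where $\hat\gamma$ is a single, possibly randomized, function of all the data.

This includes plugging one estimate of the prior parameters into the Bayes thresholds. It also includes minimizing any risk estimate over $\mathcal F_x$, as in Chen et al. (2025).

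Let $k=102n$ and $x_i=(1,u_i)'$, where $u_i=-1,0,1$ for $n$, $100n$ and $n$ populations, respectively. Let $\mathbf G_\eta$ give these three groups normal priors with variance $\tau^2$ and means $-\eta$, $-2\tau^2$ and $\eta$. We compare $\mathbf G_\eta$ and $\mathbf G_{-\eta}$ for $\eta=n^{-1/2}$.

Put $v^2=1+\tau^2$. For $\Theta\sim N(\mu,\tau^2)$,

$$w(\mu,t):=E[\Theta I(\bar Y\ge t)]=\mu\,\Phi\Big(\frac{\mu-t}v\Big)+\frac{\tau^2}v\,\phi\Big(\frac{t-\mu}v\Big).$$

Uniformly in $t$,

$$\partial w/\partial\mu=\Phi(-t)+O(|\mu|+\tau^2).\tag{4.3}$$

Under $\mathbf G_\eta$, the risk of a fixed $\gamma$ is a constant minus $(n/k)\Pi_\eta(\gamma)$, where

$$\Pi_\eta(\gamma)=w(-\eta,\gamma_1-\gamma_2)+100\,w(-2\tau^2,\gamma_1)+w(\eta,\gamma_1+\gamma_2).$$

Changing the sign of $\gamma_2$ shows that $\Pi_\eta$ and $\Pi_{-\eta}$ have the same supremum. Let $r_\pm(\gamma)=\sup\Pi_{\pm\eta}-\Pi_{\pm\eta}(\gamma)$. We claim that, for small $\tau$ and then large $n$,

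$$r_+(\gamma)+r_-(\gamma)\ge\eta/100\qquad\text{for all }\gamma.\tag{4.4}$$

Put $\zeta=|\Phi(\gamma_1+\gamma_2)-\Phi(\gamma_1-\gamma_2)|$. If $\zeta>0.01$, then (4.3) gives

$$r_++r_-\ge|\Pi_\eta-\Pi_{-\eta}|\ge2\eta\zeta-C\eta(\eta+\tau^2)\ge\eta/100.$$

Now let $\zeta\le0.01$. As $\tau\to0$, the function $\Pi_0/\tau^2$ converges uniformly to a constant plus

$$F(\gamma)=\phi(\gamma_1-\gamma_2)+\phi(\gamma_1+\gamma_2)-100\int_2^{\gamma_1}(u-2)\phi(u)\,du.$$

We have $F(2,2)>0.39$. If $\gamma_1\le1.5$, then $F(\gamma)\le0.8-100\phi(2)/8<0.3$. If $\gamma_1>1.5$, then both $\gamma_1\pm\gamma_2$ exceed $1.4$, because $\Phi(1.5)-\Phi(1.4)>0.01$. Hence $F(\gamma)\le2\phi(1.4)<0.3$ in this case too. For small $\tau$ and large $n$ it follows that $r_\pm(\gamma)\ge\tau^2/20-C\eta\ge\eta$. This proves (4.4).

The Kullback–Leibler divergence between the two laws of the data is at most 4. So the integral of the minimum of their densities is at least $e^{-4}/2$. By (4.4), $E\,r_\pm(\hat\gamma)\ge c_3\eta$ under $\mathbf G_{\pm\eta}$ for one choice of sign.

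We must still allow for the use of the same data in fitting and in selecting. Let $\psi_i$ be the posterior mean of $\Theta_i$. The risk of the proper rule is the same constant as before minus $k^{-1}E\sum_i\psi_iI(\bar Y_i\ge x_i'\hat\gamma)$. Within a group with prior mean $\mu$, we have $E\psi_i^2=\mu^2+\tau^4/v^2$. Symmetrize, order the $\bar Y_i$, and apply Doob's $L^2$ inequality. With sums over that group, this gives

$$E\sup_t\Big|\sum_i\{\psi_iI(\bar Y_i\ge t)-w(\mu,t)\}\Big|\le4\Big(\sum_iE\psi_i^2\Big)^{1/2}\le C\sqrt n\,(\tau^2+\eta).$$

Therefore $kD(d)\ge\sqrt n\,\{c_3-C(\tau^2+\eta)\}$ under one of the two priors. Together with Corollary 3.1, this proves our last theorem.

**Theorem 4.3.** *There are absolute constants $\tau_0,c>0$ with the following property. Fix $0<\tau\le\tau_0$, and take the design above with $\mathcal F=\mathcal F_x$. For all large $n$, every proper rule has*

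$$D(d)\ge c\,k^{-1/2}$$

*under at least one of the two normal priors $\mathbf G_{\pm\eta}$. Under both priors, $D(d^*)\le C\tau^{-2}k^{-1}(\ln k)^{5/2}(\ln\ln k)^3$.*

## 5. Appendices

In Lemmas A.1–A.5, $W$ is fixed and $1/2\le r\le2$.

**Lemma A.1.** *Inequality (3.2) holds.*

**Proof.** Raising a threshold from below $-T$ to $-T$ cannot increase the risk at a mean $\vartheta\le0$. At $\vartheta>0$ the new risk is

$$\vartheta\,\Phi(-(T+\vartheta)/r)\le r\phi(T/r)\le\varepsilon.$$

Truncation at $T$ is symmetric. By (3.1), $|\ell_i'|\le CT$ on $[-T,T]$. So passing to the nearest member of $\mathcal A$ costs at most $CT^2\varepsilon^2\le C\varepsilon$. ∎

**Lemma A.2.** *There is $c_1>0$ such that, for $a,b\in[-T,T]^k$ and $0<\kappa\le1$,*

$$\tfrac12S(a)+\tfrac12S(b)-S(a\oplus b)\ge c_1\kappa V(a,b)-C\{\kappa q(\kappa)+\varepsilon+\rho^2T^2\}.$$

**Proof.** Consider coordinate $i$, and write its two thresholds as $a<b$. First fix $\vartheta_i=\vartheta$, and regard the risk as a function $F$ of $y=\Phi(u)$. Then

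$$F'(y)=\frac{\vartheta\phi_r(u-\vartheta)}{\phi(u)},\qquad\frac d{du}F'(\Phi(u))=\frac{\vartheta(\vartheta+\rho u)}{r^2}\,\frac{\phi_r(u-\vartheta)}{\phi(u)}.$$

For a twice continuously differentiable $F$,

$$\frac{F(y_0)+F(y_1)}2-F\Big(\frac{y_0+y_1}2\Big)=\frac12\int_{y_0}^{y_1}\min(y-y_0,\,y_1-y)F''(y)\,dy.$$

The gain from averaging is therefore exactly

$$\frac1{2r^2}\int_a^b\vartheta(\vartheta+\rho u)\,\phi_r(u-\vartheta)\,w(u)\,du,\qquad w(u)=\frac{\min\{\Phi(u)-\Phi(a),\,\Phi(b)-\Phi(u)\}}{\phi(u)}.\tag{A.1}$$

We have $w(u)\le\Phi(-|u|)/\phi(u)\le2$. Since $\ln\phi$ is $T$-Lipschitz on $[-T,T]$, we also have $w\ge h/e$, where $h(u)=\min(u-a,\,b-u,\,1/T)$. Further, $\vartheta(\vartheta+\rho u)\ge(\vartheta^2-\rho^2T^2)/2$. Averaging (A.1) over $\vartheta$ shows that the gain is at least

$$\frac1{16e}\int_a^bE[\vartheta_i^2\mid X_i=u]\,f_i(u)h(u)\,du-2\rho^2T^2.$$

Let $q_i$ be the $i$th probability in (1.3). The conditional expectation is at least $r^2\kappa\ge\kappa/4$ outside a set of $f_i$-probability $q_i$. Since $h\le1$ and $\int_a^bh\le2$, (3.3) shows that the last integral is at least

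$$\frac\kappa4\Big(\int_a^b\tilde f_ih-2\varepsilon-q_i\Big).$$

Put $h_0=\frac13\min(b-a,1/T)$. On $[a+h_0,b-h_0]$, which has length at least $h_0$, we have $h\ge h_0$. Shifting the two end pieces inward by $h_0$ and using (3.3) gives

$$\int_a^b\tilde f_i\le(1+2e^{4/3})\int_{a+h_0}^{b-h_0}\tilde f_i .$$

Hence $\int_a^b\tilde f_ih\ge V_i/27$. Now average over $i$. ∎

**Lemma A.3.** *(a) For $|u|\le T$, both $|z(u+v,u)|$ and $|K'(v)|$ are at most*

$$\bar z(v)=C\omega^2\,\frac{1+|v|}{1+\omega|v|}\,e^{-3T|v|}.$$

*(b) $\sup_v\,(1+|v|)\,|(K*\phi_r)(v)-\phi_r(v)|\le Ce^{-T^2/2}$.*

**Proof.** (a) Move the contour in the integrals for $\chi$ and $\chi'$ to $\operatorname{Im}\xi=\pm1$. On these lines the real part of $\cosh\xi$ is $\cos(1)\cosh(\operatorname{Re}\xi)$. This gives $|\chi(v)|+|\chi'(v)|\le Ce^{-|v|}$. The function $\sin(2\omega v)/(\pi v)$ is bounded by $C\omega/(1+\omega|v|)$, and its derivative by $C\omega^2/(1+\omega|v|)$. The claim follows because $T\le\omega$.

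(b) The Fourier transform of $K$ is $\hat K(t)=P(|t+3T\xi|\le2\omega)$. Note that $\omega/(3T)=2\ln T$ and $\cosh(2\ln T)\ge T^2/2$. Thus the tail probability and the density of $\xi$ beyond $\omega/(3T)$ are at most $Ce^{-T^2/2}$. Hence

$$|1-\hat K(t)|+|\hat K'(t)|\le Ce^{-T^2/2}\qquad\text{for }|t|\le\omega.$$

The left side is bounded for all $t$, while $e^{-r^2t^2/2}\le e^{-t^2/8}$ and $\omega\ge6T$. So $(1-\hat K(t))e^{-r^2t^2/2}$ and its derivative have $L^1$ norms at most $Ce^{-T^2/2}$. Fourier inversion completes the proof. ∎

**Lemma A.4.** *Let $a,b\in[-T,T]^k$, $V_i=V_i(a,b)$ and $Z_i=\int_{a_i}^{b_i}z(X_i,u)\,du$. Then*

$$|Z_i|\le C\omega^2,\qquad EZ_i^2\le C\omega^3V_i,\qquad|EZ_i-\ell_i(b_i)+\ell_i(a_i)|\le C\varepsilon+C|\rho|(\omega^3V_i)^{1/2}.$$

**Proof.** We may assume $a_i\le b_i$. The first bound follows from $\int\bar z\le C\omega^2$. By the Cauchy–Schwarz inequality with weight $e^{-T|X_i-u|}$,

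$$Z_i^2\le\min(b_i-a_i,\,2/T)\int_{a_i}^{b_i}\bar z(X_i-u)^2e^{T|X_i-u|}\,du.$$

By (3.3), the expectation of the integrand is at most

$$\tilde f_i(u)\int\bar z(v)^2e^{5T|v|}\,dv\le C\omega^3\tilde f_i(u).$$

This proves the second bound. The same argument bounds the second moment of $\int_{a_i}^{b_i}K'(X_i-u)\,du$ by $C\omega^3V_i$.

Stein's identity gives

$$E\,z(X_i,u)=E[\vartheta_i\,(K*\phi_r)(u-\vartheta_i)]+\rho\,EK'(X_i-u).$$

Since $|\vartheta_i|\le T+|u-\vartheta_i|$, Lemma A.3(b) shows that the first term is within $CTe^{-T^2/2}$ of $\ell_i'(u)$. Integrate over $[a_i,b_i]$ and use $T^2e^{-T^2/2}\le C\varepsilon$. The second term is controlled by the second moment bound just proved. ∎

**Lemma A.5.** *There is a variable $U\ge0$ with $E[U\mid W]\le CH$ such that, for all $(a,b)\in\mathcal P$ and $\tilde S\in\{\hat S,S^\circ\}$,*

$$|\tilde S(b)-\tilde S(a)-S(b)+S(a)|\le\frac{c_1\kappa}5V(a,b)+\frac{C\omega^3}\kappa\Big(\varepsilon+\rho^2+\frac Uk\Big).$$

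**Proof.** Write $V=V(a,b)$. Lemma A.4 implies $\{\ell_i(b_i)-\ell_i(a_i)\}^2\le C(\omega^3V_i+\varepsilon^2)$. Also $|\ell_i(b_i)-\ell_i(a_i)|\le CT^2$. So, in both cases, $\tilde S(b)-\tilde S(a)$ is a sum of independent terms bounded by $C\omega^2/k$, with total variance at most $C(\omega^3V+\varepsilon^2)/k$. Its mean is within $C\varepsilon+C|\rho|(\omega^3V)^{1/2}$ of $S(b)-S(a)$.

Let $U$ be the least $x\ge0$ for which all these sums are within

$$C\{(\omega^3V+\varepsilon^2)x/k\}^{1/2}+C\omega^2x/k$$

of their means. There are at most $6e^{2H}$ sums. Bernstein's inequality gives $P(U>x)\le12e^{2H-x}$, and so $EU\le CH$. The assertion follows from the inequality of arithmetic and geometric means. ∎

**Lemma A.6.** *Let $\eta>0$ be smaller than an absolute constant, put $A=\sqrt{\ln(1/\eta)}/125$, and let $e^{-A}\le\kappa\le1$. There is a finitely supported prior $G$ on $\{|\theta|\ge\sqrt\kappa\}$, with mass on both sides of 0, such that*

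$$J(G)\le\eta\qquad\text{and}\qquad\Delta(G)\ge c\,\eta\,\Lambda(1/\eta)/\kappa.$$

**Proof.** We construct an exponential sum with exponents of order $A$ that oscillates near 0 at a frequency of order $A\ln A$. We then place it in a deep valley of the marginal density, whose sides hide its growth.

*Step 1: a polynomial.* Let $\mathcal N$ be the set of powers of 2 in $[12A,A^2]$. Put $\Omega=A|\mathcal N|$, so that $\Omega^3\ge c\Lambda(1/\eta)$. With $\mathrm i=\sqrt{-1}$, define

$$e_n(t)=\sum_{l<n}\frac{t^l}{l!},\qquad\mathcal E(y)=\prod_{n\in\mathcal N}e_n(\mathrm iAy),\qquad P(y)=\frac{1-\operatorname{Re}\mathcal E(y)}y .$$

Then $P$ is a real polynomial of degree less than $2A^2$. For real $y$, Taylor's formula gives

$$|e_n(\mathrm iAy)-e^{\mathrm iAy}|\le(eA|y|/n)^n.\tag{A.2}$$

For $|y|\le2$ the right side is at most $(|y|/4)^n$. Hence $|\mathcal E(y)-e^{\mathrm i\Omega y}|\le|y|^3$ there, for large $A$. It follows that

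$$P(0)=0,\qquad P'(0)=\Omega^2/2,\qquad\int_{-2}^2P^2\le C\Omega.\tag{A.3}$$

For any real $y$, put $t=eA|y|$. By (A.2), the factors of $\mathcal E(y)$ with $n\ge2t$ have a product of modulus at most $\prod(1+2^{-n})\le2$. Each other factor has modulus at most $(1+t/n)^n\le e^{\sqrt{nt}}$. The sum of $\sqrt{nt}$ over powers of two $n<2t$ is at most $5t$. Therefore

$$|P(y)|\le3e^{14A|y|}/|y|.\tag{A.4}$$

*Step 2: an exponential sum.* Put $h(y)=A(e^{y/A}-1)$ and

$$Q(y)=e^yP(h(y))=\sum_{0\le l<2A^2}p_le^{b_ly},\qquad b_l=1+l/A.$$

Since $e_n(t)\le e^n(1+t/n)^n$ for $t\ge0$,

$$\sum_l|p_l|\le\prod_{n\in\mathcal N}e_n(2A^2)\le\exp\sum_{n\in\mathcal N}\big(n+\sqrt{2nA^2}\big)\le e^{7A^2}.\tag{A.5}$$

On $[-1,1]$ we have $1/2\le h'\le2$. So (A.3) gives $Q'(0)=\Omega^2/2$ and $\int_{-1}^1Q^2\le C\Omega$. We also have

$$|Q(y)|\le e^{30A|y|}\qquad\text{for }|y|\ge1.\tag{A.6}$$

For $y\le A$ this follows from (A.4) and $1/2\le|h(y)|\le2|y|$. For $y>A$ it follows from (A.5) and $b_l\le1+2A$.

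*Step 3: the prior.* Put $B=120A$ and $w=e^{-B^2/2+B/2}$. For a large absolute constant $C_2$, let $a=\{\eta w/(C_2\Omega)\}^{1/2}$. Since $a\le\sqrt\eta\le e^{-7800A^2}$ and $w\kappa\ge e^{-7200A^2}$,

$$a\,e^{10A^2}\le w\kappa.\tag{A.7}$$

Let $G$ consist of three parts:

* mass $a|p_l|e^{b_l^2/2}$ at $\operatorname{sgn}(p_l)\,b_l$, for each $l$ with $p_l\ne0$;
* mass $w/2$ at each of $\pm\sqrt\kappa$;
* the remaining mass, divided equally between $\pm B$.

By (A.5) and (A.7), the first part has mass at most $w$. So the third part has mass at least $1/2$. Consequently

$$f_+(y)-f_-(y)=a\phi(y)\{Q(y)-Q(-y)\},\qquad\frac{f_\pm(y)}{\phi(y)}\ge\frac w2+\frac14e^{-B^2/2+B|y|}.$$

For $|y|\ge1$ the last term is at least $\frac14we^{60A|y|}$. Using (A.6) there, and $\int_{-1}^1Q^2\le C\Omega$ elsewhere, we obtain $J(G)\le Ca^2\Omega/w$. This is at most $\eta$ when $C_2$ is large enough.

Finally, $\Psi(0)=aQ'(0)=a\Omega^2/2$. For $|u|\le1/B$, (A.5) and (A.7) give

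$$\Psi'(u)\le e\{aB^2e^{7A^2}+w\kappa+wB^2e^{-B/2}\}\le3e\,w\kappa.$$

By (A.7), $\Psi(0)/(6e\,w\kappa)\le1/B$. Hence (4.1) yields

$$\Delta(G)\ge c\,\frac{a^2\Omega^4}{w\kappa}=\frac c{C_2}\,\frac{\eta\,\Omega^3}\kappa .$$

Since $\Omega^3\ge c\Lambda(1/\eta)$, the lemma follows. ∎

## References

Audibert, J.-Y. (2008). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* **20**.

Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Inf. Inference* **10**, 1389–1421.

Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862 (revised June 2026).

Coey, D. and Hung, K. (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.

Gupta, S. S. and Liang, T. (1994). Selecting good normal regression models: an empirical Bayes approach. Technical Report 94-18C, Department of Statistics, Purdue University.

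Gupta, S. S. and Sobel, M. (1958). On selecting a subset which contains all populations better than a standard. *Ann. Math. Statist.* **29**, 235–244.

Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* **27**, 272–299.

Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory* **44**, 1974–1980.

Liang, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28**, 648–655.

Liang, T. (2004). On optimal convergence rate of empirical Bayes tests. *Statist. Probab. Lett.* **68**, 189–198.

Mendelson, S. (2019). An unrestricted learning procedure. *J. ACM* **66**, no. 6.

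Paulson, E. (1952). On the comparison of several experimental categories with a control. *Ann. Math. Statist.* **23**, 239–246.

Pensky, M. (2003). Rates of convergence of empirical Bayes tests for a normal mean. *J. Statist. Plann. Inference* **111**, 181–196.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* **23**, 789–824.

Roeder, K. and Wasserman, L. (2009). Genome-wide significance levels and weighted hypothesis testing. *Statist. Sci.* **24**, 398–413.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13**, 145–147.

van Houwelingen, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4**, 981–989.

Wenocur, R. S. and Dudley, R. M. (1981). Some special Vapnik–Chervonenkis classes. *Discrete Math.* **33**, 313–318.
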